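\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{prob}{Problem}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\xeq}{x^{\textup{eq}}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}

\title{Sharp asymptotics for optimal coverage by unreliable sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to place $n$ sensors on an interval, each failing independently with probability $p$, so that the expected covering radius of the surviving sensors is smallest. Frasca, Garin, Gerencs\'er and Hendrickx proved that equispaced sensors are optimal up to an error $O(1/n)$. We show that the loss of the equispaced placement is exactly of order $n^{-3/2}$, and we compute its coefficient. We also determine the optimal cost up to $o(\log^2 n/n^2)$. The last term of the expansion is given by a convex variational problem, which describes a boundary layer of order $\log^2 n$ sensors. Finally, we find the leading term of the optimal cost in a cube of any dimension. The equispaced grid attains it only in dimensions one and two.
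\end{abstract}

\section{Introduction}

A network of sensors is useful as long as every point of the monitored region has a working sensor nearby. Since the sensors are positioned before it is known which of them will fail, a good placement must anticipate the holes that failures create. The boundary of the region deserves special care, because a hole there can be covered from one side only.

Deployment of reliable sensors is a classical subject~\cite{BCM}, and Cort\'es~\cite{Cortes} has studied it when a known number of sensors fail. In the networking literature, conditions are available for an unreliable grid to cover a square~\cite{SSS,KLB}. In geometric probability, the covering radius of independent random points is known precisely, boundary effects included~\cite{RS,Penrose}. These last two lines of work evaluate a given placement and do not optimize it.

The closest work to ours is by Frasca, Garin, Gerencs\'er and Hendrickx~\cite{FGGH}. They let $n$ sensors in $[0,1]$ fail independently with probability $p$, and they minimize the expected covering radius $C(x)$ over the placements $x$. Their main result~\cite[Theorem~2]{FGGH} compares the equispaced placement $\xeq$ with an optimal placement $x^*$:
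\begin{equation}\label{eq:old}
C(\xeq)=\frac{\log n}{2n\log p^{-1}}+O\Big(\frac1n\Big),
\qquad
C(\xeq)-C(x^*)\le\frac{2p}{(1-p)n}.
\end{equation}
We are not aware of any later improvement of these estimates.

Our main result, Theorem~\ref{th:main}, replaces them with sharp ones. We prove that
\[
C(\xeq)-C(x^*)\le \frac{3}{((1-p)n)^{3/2}}
\]
for all $n$ and $p$. For fixed $p$ we show that $n^{-3/2}$ is the true order of this difference, and we give its coefficient. We also obtain the optimal cost itself with an error $o(\log^2n/n^2)$, in place of the error $O(1/n)$ that follows from~\eqref{eq:old}.

This precision is enough to see how the boundary should be protected. Runs of failures have length $O(\log n)$, so one might expect that only $O(\log n)$ sensors at each end need special treatment. Corollary~\ref{cor:layer} shows that this is false: a placement that is evenly spaced apart from $o(\log^2n)$ sensors at each end misses the optimal coefficient. Lastly, Theorem~\ref{th:cube} answers the question raised in~\cite[\S~8]{FGGH} about the leading constant of the grid, and its optimality, in higher dimensions.

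We take from~\cite{FGGH} the comparison with coverage of a circle, as well as the use of convexity to average placements. Exponential approximations for the longest run are classical~\cite{GSW,AGG}, and we only derive the versions that we need. The passage from a discrete problem to a variational one follows the general scheme of $\Gamma$-convergence~\cite{Braides}.

\subsection*{Paper structure}
In \S~\ref{sect:def} we set up the problem and the notation. The main theorem is stated and proved in \S~\ref{sect:main}. Higher dimensions are treated in \S~\ref{sect:cube}, and \S~\ref{sect:concl} lists some open questions. The appendices contain the proofs of three auxiliary lemmas.

\section{Problem definition}\label{sect:def}

Let $q=1-p$ and $[n]=\{1,\dots,n\}$. The random set $A\subseteq[n]$ of \emph{active} sensors contains each index independently with probability $q$. For a placement $0\le x_1\le\dots\le x_n\le1$, put
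\[
C_0(x_A)=\max_{s\in[0,1]}\min_{i\in A}|s-x_i|,
\qquad C_0(x_\emptyset)=1,
\qquad C(x)=\E[C_0(x_A)].
\]

\begin{prob}[Independent failures~\cite{FGGH}]\label{prob:main}
Given $n$ and $p\in(0,1)$, minimize $C$ over all placements.
\end{prob}

We write $x^*$ for a minimizer and $\xeq_i=(2i-1)/(2n)$ for the equispaced placement. In asymptotic statements $p$ is fixed and $n\to\infty$. The relevant scales are
\[
\Lambda_g=nqp^g,\qquad
m=\Big\lfloor\frac{\log(nq)}{\log p^{-1}}\Big\rfloor,\qquad
\theta_n=\Lambda_m\in[1,1/p).
\]

It is convenient to read the labels of the sensors modulo $n$. A \emph{gap} is a pair $e=(i,g)$, where $i$ is a sensor and $1\le g\le n$. Its \emph{length} is $g$ and its \emph{window} is $\{i,\dots,i+g\}$. The gap is \emph{present} if $i$ and $i+g$ are active and the sensors between them fail. For $g<n$ this has probability $q^2p^{g-1}$. Let $G$ be the largest length of a present gap, with $G=2n$ if $A=\emptyset$. Then
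\[
\tilde C_n=\frac{\E[G]}{2n}
\]
is the cost of equispaced sensors on a circle of length one.

We describe a placement by its displacements $u_i=n(x_i-\xeq_i)$, extended $n$-periodically to $\Z$, and we set $v_e=v_{i,g}=u_{i+g}-u_i$. The ordering of the sensors gives $v_{i,g}\ge-g$. For $A\neq\emptyset$,
\begin{equation}\label{eq:cost}
2nC_0(x_A)=\max\Big\{2nx_{\min A},\ 2n(1-x_{\max A}),\ \max_{(i,g)\text{ present}}(g+v_{i,g})\Big\}.
\end{equation}
The gap from $\max A$ to $\min A$ may be included here, because its term is the mean of the first two.

If exactly $N$ gaps of length $G$ are present, let $\tau_e=1/N$ for these gaps, and let $\tau_e=0$ for all others. By~\eqref{eq:cost}, the \emph{regret}
\[
D=2nC_0(x_A)-G-\sum_e\tau_ev_e
\]
is non-negative. Rotation invariance gives $\E[\tau_{(i,g)}]=\Pr(G=g)/n$, and $\sum_{i=1}^n v_{i,g}=0$. Therefore
\begin{equation}\label{eq:regret}
\E[D]=2n\big(C(x)-\tilde C_n\big).
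\end{equation}
In particular $C(x)\ge\tilde C_n$, which is the circle bound of~\cite[Lemma~3]{FGGH}.

\section{Performance of the equispaced and optimal placements}\label{sect:main}

Our result involves two coefficients. The first is
\[
\Psi(y)=\sqrt y\,\sum_{g\in\Z}p^{\lceil g/2\rceil}\exp(-yqp^g),\qquad y>0.
\]
This function is positive and continuous, and $\Psi(p^2y)=\Psi(y)$. Hence it lies between two positive constants.

To define the second, let $\theta\in[1,1/p]$ and
\[
\mu_j=\theta qp^{j-1}\quad(j\in\Z),\qquad
\phi(z)=\int_{-\infty}^z\exp\big(-\theta p^{\lfloor w\rfloor}\big)\,\mathrm dw.
\]
A \emph{profile} is a smooth, compactly supported function $U(s,t)$ on the half-cylinder $(\mathbb R/\Z)\times[0,\infty)$ such that $U_s>-1$. Here the subscripts $s$ and $t$ denote partial derivatives, and $U$ need not vanish at $t=0$. We set
\begin{equation}\label{eq:J}
\cJ(U)=\frac12+U(0,0)+\int_0^\infty\!\!\int_0^1\sum_{j\in\Z}\mu_j\big[\phi(j+U_t+jU_s)-\phi(j)\big]\,\mathrm ds\,\mathrm dt,
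\end{equation}
and we let $\kappa(\theta)$ be the infimum of this convex functional over all profiles.

\begin{theorem}[Equispaced and optimal costs]\label{th:main}
For every $n\ge1$ and $p\in(0,1)$,
\begin{equation}\label{eq:finite}
C(\xeq)\le C(x^*)+\frac{3}{(nq)^{3/2}}.
\end{equation}
For fixed $p$ and $n\to\infty$,
\begin{equation}\label{eq:gap}
C(\xeq)-C(x^*)=\frac{\Psi(n)}{n^{3/2}}+O\Big(\frac{\log^2n}{n^2}\Big)
\end{equation}
and
\begin{equation}\label{eq:opt}
C(x^*)=\frac1{2n}\sum_{g\ge0}\big(1-e^{-nqp^g}\big)+\big(\kappa(\theta_n)+o(1)\big)\Big(\frac{\log n}{n\log p^{-1}}\Big)^2 .
\end{equation}
The function $\kappa$ is continuous on $[1,1/p]$ and satisfies $0<\kappa<1/2$.
\end{theorem}

Three comments help in reading the statement. (i)~By~\eqref{eq:gap}, the exponent $3/2$ in~\eqref{eq:finite} is best possible for every $p$. (ii)~The first term of~\eqref{eq:opt} equals $\tilde C_n$ up to a negligible error, so the second term is the price of having endpoints. (iii)~A profile prescribes moving sensor $i$ by $mU(i/m,i/m^2)$ spacings. The displacements thus oscillate with period $m$ and fade out over order $m^2$ sensors. The profile $U=0$ amounts to piling about $m/2$ sensors on each endpoint and spacing the others evenly. Its value $1/2$ is not optimal.

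We collect the tools in \S~\ref{sect:tools}. Formula~\eqref{eq:opt} is proved in \S\S~\ref{sect:upper}--\ref{sect:lower}, and formulas~\eqref{eq:finite} and~\eqref{eq:gap} in \S~\ref{sect:eq}.

\subsection{Long gaps and the variational problem}\label{sect:tools}

The three lemmas of this subsection are proved in the appendices. The first one describes the law of $G$.

\begin{lemma}\label{lem:G}
For $1\le g<n$, let $P_g=\Pr(G\le g)+p^n$ be the probability that no present gap is longer than $g$. Then
\[
0\le e^{-\Lambda_g}-P_g\le64\,\frac gn\,\Lambda_g^2e^{-\Lambda_g}.
\]
Consequently, $\E[G]=\sum_{g\ge0}(1-e^{-\Lambda_g})+O(m/n)=m+O(1)$.
\end{lemma}

Call a gap \emph{long} if its length exceeds $2m/3$, and let $\cG$ be the set of long present gaps. For $e=(i,g)$, let $G_e$ be the largest length of a present gap other than $e$, or $0$ if there is none. The effect of stretching $e$ by $v\in\mathbb R$ is measured by
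\[
Y_e(v)=\mathbf 1_{\{e\text{ present}\}}\big(\max\{g+v,G_e\}-\max\{g,G_e\}\big).
\]

\begin{lemma}\label{lem:cond}
The following estimates hold uniformly.
\begin{itemize}
\item[(a)] If $W$ is a set of $O(m^2)$ sensors, the sum of $p^{g-1}$ over the long gaps $(i,g)$ whose window meets $W$ is $O(n^{-3/5})$.
\item[(b)] Fix one or two long gaps of length at most $4m$, with disjoint windows. Given that they are present, the law of the set of the other long present gaps is within $O(n^{-3/5})$ of the law of $\cG$ in total variation.
\item[(c)] If $e$ is a long gap of length $m+j\le4m$ and $r,v\in\mathbb R$, then, with $\theta=\theta_n$,
\begin{align*}
\Pr(G_e\le r\mid e\text{ present})&=\exp(-\Lambda_{\lfloor r\rfloor})+O(n^{-3/5}),\\
n\,\E[Y_e(v)]&=\mu_j\big[\phi(j+v)-\phi(j)+O(|v|n^{-3/5})\big].
\end{align*}
\end{itemize}
\end{lemma}

Next we rewrite $\cJ$ with a non-negative integrand. Define
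\begin{gather*}
\pi_j=e^{-\theta p^j}-e^{-\theta p^{j-1}},\qquad
\psi_j(v)=\mu_j[\phi(j+v)-\phi(j)]-\pi_jv,\\
F(a,b)=\sum_{j\in\Z}\psi_j(a+jb).
\end{gather*}
Note that $\sum_j\pi_j=1$ and that, uniformly in $\theta$,
\begin{equation}\label{eq:tails}
\phi(z)=O\big(\exp(-p^{z})\big)\ \text{ for }z\le0,\qquad \phi(z)=O(1+z)\ \text{ for }z\ge0.
\end{equation}

\begin{lemma}\label{lem:J}
Let $\theta\in[1,1/p]$.
\begin{itemize}
\item[(a)] Each $\psi_j$ is convex and non-negative, and every profile satisfies
\begin{equation}\label{eq:J2}
\cJ(U)=\frac12+U(0,0)-\int_0^1U(s,0)\,\mathrm ds+\int_0^\infty\!\!\int_0^1F(U_t,U_s)\,\mathrm ds\,\mathrm dt .
\end{equation}
\item[(b)] Use~\eqref{eq:J2} to define $\cJ(U)$ for any smooth $U$ on the half-cylinder with bounded second derivatives and $U_s\ge-1$. Then $\cJ(U)\ge\kappa(\theta)$.
\item[(c)] We have $0<\kappa(\theta)<1/2$.
\end{itemize}
\end{lemma}

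\subsection{Construction of a placement from a profile}\label{sect:upper}

\begin{proposition}[Upper bound]\label{prop:upper}
Along any sequence of values of $n$ such that $\theta_n\to\theta$,
\[
C(x^*)\le\tilde C_n+\big(\kappa(\theta)+o(1)\big)\frac{m^2}{n^2}.
\]
\end{proposition}

\begin{proof}
Fix a profile $U$ vanishing for $t\ge T$, where $T\ge1$, and fix $\eps>0$ with $U_s\ge-1+2\eps$. The constants in this proof may depend on $U$, $T$ and $\eps$. For $i\in[n]$ let
\[
h_i=mU(i/m,i/m^2),\qquad z_i=i+h_i-h_{n+1-i},\qquad a=m\big(\tfrac12+U(0,0)+\eps\big).
\]
Then $z_{n+1-i}=n+1-z_i$. By Taylor's formula and the periodicity of $U$, for large $n$ we have
\begin{equation}\label{eq:z}
\begin{gathered}
\eps\le z_{i+1}-z_i=O(1),\qquad z_{i+m}-z_i=m+O(1),\\
2(z_m-a)=(1-2\eps)m+O(1).
\end{gathered}
\end{equation}
We obtain a placement $x$ by projecting the points $z_i$ onto $[a,n+1-a]$ and rescaling this interval to $[0,1]$.

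For a gap $e=(i,g)$ with $i\in[n]$, let $S_e=z_{i+g}-z_i$ if $i+g\le n$, and $S_e=2(z_g-a)^+$ otherwise. When a gap of the second kind is present, $\min A\le g$ and $\max A\ge n+1-g$. The projection does not increase the distance to any point of the interval. Hence
\[
2(n+1-2a)\,C_0(x_A)\le M:=\max_{e\text{ present}}S_e,
\]
where we put $M=2(n+1-2a)$ if $A=\emptyset$. By~\eqref{eq:z}, there is a constant $B$ such that every gap of length $m+j$, of either kind, satisfies
\begin{equation}\label{eq:dom}
S_e-m\le B+\eps j\ \text{ if }j\le0,\qquad S_e-m\le B(1+j)\ \text{ if }j\ge0.
\end{equation}
In particular, gaps that are not long have $S_e\le r_0:=m+B-\eps m/3$.

Let $W$ consist of the first and the last $\lceil Tm^2\rceil$ sensors. Gaps whose window avoids $W$ have $S_e=g$. Let $\cL$ be the set of long gaps of length at most $4m$ whose window meets $W$. Then
\begin{equation}\label{eq:MG}
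M-G\le\sum_{e=(i,g)\in\cL}Y_e(S_e-g),
\end{equation}
unless one of the following events occurs: (i)~$G>4m$; (ii)~$G<r_0$; (iii)~two gaps of $\cL$ are present; (iv)~some $e\in\cL$ is present and $G_e<r_0$. Indeed, outside these events, either no gap of $\cL$ is present and $M\le G$, or a single $e\in\cL$ is present and $M\le\max\{S_e,G_e\}$.

Event (i) has probability $O(n^{-3})$, and $M,G=O(n)$ always. Events (ii)--(iv) have probability $O(n^{-6/5})$ by Lemmas~\ref{lem:G} and~\ref{lem:cond}(a),(c). For (iii), we use that distinct present gaps have disjoint sets of failed sensors. Moreover, $M,G=O(m)$ outside (i), and the right-hand side of~\eqref{eq:MG} is always $O(m^4)$. So~\eqref{eq:MG} holds in expectation up to $o(1/n)$, and Lemma~\ref{lem:cond}(c) gives
\begin{equation}\label{eq:sum}
n\,\E[M-G]\le\sum_{e=(i,m+j)\in\cL}\mu_j\big[\phi(S_e-m)-\phi(j)\big]+o(1),
\end{equation}
with $\mu_j$ and $\phi$ taken at $\theta_n$. Here the errors from Lemma~\ref{lem:cond}(c) add up to $O(mn^{-1/5})$, because $\sum_{e\in\cL}\mu_j=O(n^{2/5})$ by Lemma~\ref{lem:cond}(a).

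Fix $j$. Apart from $O(m)$ gaps of the second kind, the gaps of length $m+j$ in $\cL$ are those with $1\le i\le\lceil Tm^2\rceil$ and their mirror images. For such a gap and for its mirror image,
\[
S_e-m=j+(U_t+jU_s)(i/m,i/m^2)+O(1/m).
\]
The points $(i/m\bmod1,\,i/m^2)$ lie one in each cell of a square grid of mesh $1/m$, so these terms form two Riemann sums. The set $\cL$ contains $O(m^2)$ gaps of each length, uniformly in the length. Thus~\eqref{eq:tails} and~\eqref{eq:dom} allow dominated convergence in $j$. It follows that the sum in~\eqref{eq:sum} is $(2Q+o(1))m^2$, where $Q$ is the double integral in~\eqref{eq:J}. Since $\E[G]=m+O(1)$,
\[
C(x)\le\frac{\E[G]+(2Q+o(1))m^2/n}{2(n+1-2a)}
=\tilde C_n+\big(\cJ(U)+\eps+o(1)\big)\frac{m^2}{n^2}.
\]
We conclude by letting $\eps\to0$ and taking the infimum over $U$.
\end{proof}

\subsection{Rigidity of near-optimal placements}\label{sect:rigid}

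In this subsection we consider any sequence of placements such that
\begin{equation}\label{eq:near}
\theta_n\to\theta,\qquad \frac{n^2}{m^2}\big(C(x)-\tilde C_n\big)\to\gamma<\infty .
\end{equation}
By~\eqref{eq:regret}, we then have $n\E[D]=(2\gamma+o(1))m^2$. Since $D\ge0$, we can bound $\E[D]$ from below by restricting to convenient events. Ties for the longest gap already give strong information.

\begin{lemma}\label{lem:rigid}
Assume~\eqref{eq:near}.
\begin{itemize}
\item[(a)] $\sum_{i=1}^n|v_{i,g}|=O(m^2)$ for $g=1$, and for $g=m+j$ with $j$ fixed.
\item[(b)] $\max_i|u_i|=O(m)$.
\item[(c)] For large $n$, we have $nx_i\le m/2+\sqrt m$ whenever $1\le i\le m-\sqrt m$.
\item[(d)] For fixed $K$ and $T$,
\[
\sum_{|j|\le K}\ \sum_{|i|\le Tm^2}\psi_j(v_{i,m+j})\le(2\gamma+o(1))m^2 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $g\in\{m,m+1\}$, and let $(i,g)$ and $(k,g)$ have disjoint windows. Consider the event that both are present and all other present gaps are shorter. By Lemmas~\ref{lem:G} and~\ref{lem:cond}(b), its probability is at least $c/n^2$ for a constant $c>0$. On this event $D\ge|v_{i,g}-v_{k,g}|/2$, and different unordered pairs give disjoint events.

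As $\sum_kv_{k,g}=0$, the sum of $|v_{i,g}-v_{k,g}|$ over all ordered pairs is at least $n\sum_i|v_{i,g}|$. The pairs with intersecting windows contribute at most $(4g+2)\sum_i|v_{i,g}|$. Hence
\[
\E[D]\ge\frac{c\,(n-4g-2)}{4n^2}\sum_{i=1}^n|v_{i,g}|,
\]
which proves the claim for $g=m$ and $g=m+1$. The case $g=1$ follows from $v_{i+m,1}=v_{i,m+1}-v_{i,m}$. Finally, $\sum_i|v_{i,m+j}|\le\sum_i|v_{i,m}|+|j|\sum_i|v_{i,1}|$.

(b) The averages $\bar u_k=\frac1m\sum_{i=k+1}^{k+m}u_i$ satisfy $\bar u_k-\bar u_{k-1}=v_{k,m}/m$, so any two of them differ by $O(m)$. From $v_{i,1}\ge-1$ we get $\bar u_{i-m}-m\le u_i\le\bar u_i+m$. Thus any two $u_i$ differ by $O(m)$. It remains to note that $u_1\ge-1/2$ and $u_n\le1/2$.

(c) Call a non-empty set of gaps \emph{regular} if all its members have $|v_e|\le1/m$ and its largest length lies in $(m-\sqrt m,m+\sqrt m]$. By (a), the expected number of $e\in\cG$ with $|v_e|>1/m$ is at most
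\[
m\sum_{g>2m/3}p^{g-1}\,g\sum_{i=1}^n|v_{i,1}|=o(1).
\]
Together with Lemma~\ref{lem:G}, this shows that $\cG$ is regular with probability $1-o(1)$.

Let $k=\lfloor m-\sqrt m\rfloor$ and condition on the presence of the gap $(n,k)$, so that $\min A=k$. By Lemma~\ref{lem:cond}(b), the other long present gaps form a regular set with probability at least $1/2$. Therefore
\[
\E[D]\ge\tfrac12q^2p^{k-1}\,(2nx_k-m-\sqrt m-1)^+ .
\]
Since $np^k\ge p^{-\sqrt m}$ and $n\E[D]=O(m^2)$, the last factor is $o(1)$. The claim follows because $x$ is ordered.

(d) Let $\cL$ now be the set of the $O(m^2)$ gaps in the sum. For $e=(i,g)\in\cL$, with $g=m+j$, let $E_e$ be the event that $e$ is present and that $\cG\setminus\{e\}$ is regular and disjoint from $\cL$. These events are disjoint. By Lemma~\ref{lem:cond}(a),(b), we have $\Pr(E_e\mid e\text{ present})=1-o(1)$ uniformly in $e$. On $E_e$,
\begin{align*}
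2nC_0(x_A)&\ge\max\{g+v_e,G_e\}-1/m,\\
G+\sum_f\tau_fv_f&\le\max\{g,G_e\}+\tau_ev_e+1/m,
\end{align*}
and hence $D\ge Y_e(v_e)-\tau_ev_e-2/m$.

The variable $Y_e(v_e)-\tau_ev_e$ is at most $2|v_e|$ in absolute value. It vanishes unless $e$ is present, which has probability $O(1/n)$. Also, $n\E[\tau_e]=\Pr(G=g)=\pi_j+o(1)$ by Lemma~\ref{lem:G}. Lemma~\ref{lem:cond}(c) therefore yields
\[
n\,\E[D\mathbf 1_{E_e}]\ge\psi_j(v_e)-o(1)\,(1+|v_e|)
\]
uniformly on $\cL$. Here we have replaced $\theta_n$ by $\theta$, which changes $\mu_j\phi'$ by $o(1)$ uniformly. We sum over $\cL$ and use (a) to bound the total error by $o(m^2)$.
\end{proof}

\subsection{Smoothing and proof of~\eqref{eq:opt}}\label{sect:lower}

We now reverse the construction of \S~\ref{sect:upper}, and extract a function on the half-cylinder from a sequence of placements.

\begin{proposition}[Lower bound]\label{prop:lower}
If~\eqref{eq:near} holds, then $\gamma\ge\kappa(\theta)$.
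\end{proposition}

\begin{proof}
By~\eqref{eq:cost}, the cost is convex on ordered placements. It is also invariant under the reflection $x_i\mapsto1-x_{n+1-i}$. After averaging $x$ with its reflection and passing to a subsequence, which does not increase $\gamma$, we may assume that
\begin{equation}\label{eq:sym}
u_{1-i}=-u_i,\qquad\text{and hence}\qquad v_{1-i-g,\,g}=v_{i,g}.
\end{equation}

\emph{Step 1: the limit function.}
Fix $\delta,\sigma\in(0,1/4)$. Let $\alpha$ be a smooth probability density on $\mathbb R/\Z$ supported in $[1-2\delta,1-\delta]$, and let $\beta$ be a smooth probability density on $\mathbb R$ supported in $[0,\sigma]$. Put
\[
\rho_i(s,t)=\frac1{m^2}\,\alpha\Big(\frac im-s\Big)\beta\Big(\frac i{m^2}-t\Big),\qquad
U_n=\frac1m\sum_{i\in\Z}u_i\rho_i .
\]
By Riemann sums, the weights $\rho_i$ with $i\equiv r\pmod m$ add up to $(1+o(1))\alpha(r/m-s)/m$, and all the weights add up to $1+o(1)$, uniformly. By Lemma~\ref{lem:rigid}(b), the function $U_n$ and each of its derivatives are bounded uniformly in $n$, $s$ and $t$. Along a further subsequence, $U_n$ thus converges locally uniformly, with all derivatives, to a smooth $U$ with bounded derivatives.

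A shift of the index gives
\[
m\Big[U_n\Big(s+\frac gm,t+\frac g{m^2}\Big)-U_n(s,t)\Big]=\sum_iv_{i,g}\,\rho_i(s,t).
\]
For $g=1$ the left-hand side tends to $U_s$, so $U_s\ge-1$. For $g=m+j$ it tends to $U_t+jU_s$, by periodicity in $s$.

\emph{Step 2: the integral terms.}
Fix $j$ and $T>2$, and let $g=m+j$. The integral of $\rho_i$ over the half-cylinder is $w_i/m^2$, where $w_i=\int_{-\infty}^{i/m^2}\beta$. Jensen's inequality and Fatou's lemma give
\begin{equation}\label{eq:jensen}
\int_0^{T-2}\!\!\int_0^1\psi_j(U_t+jU_s)\,\mathrm ds\,\mathrm dt\le\liminf\frac1{m^2}\sum_{1\le i\le(T-1)m^2}w_i\,\psi_j(v_{i,g}).
\end{equation}
The numbers $\chi_i=1-w_i-w_{1-i-g}$ lie in $[0,1]$ and vanish unless $-\sigma m^2-g<i<\sigma m^2$. By~\eqref{eq:sym} and $\psi_j\ge0$,
\begin{equation}\label{eq:split}
\sum_{|i|\le Tm^2}\psi_j(v_{i,g})\ge2\sum_{1\le i\le(T-1)m^2}w_i\,\psi_j(v_{i,g})+\sum_i\chi_i\,\psi_j(v_{i,g}).
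\end{equation}
In the last sum we use $\psi_j(v)\ge-\pi_jv-\mu_j\phi(j)$ and $\sum_i\chi_i\le2\sigma m^2+O(m)$. Summation by parts and~\eqref{eq:sym} give
\[
\sum_i\chi_iv_{i,g}=2\sum_iu_i(w_i-w_{i-g})=2m^2\int_0^1U_n(s,0)\,\mathrm ds+O(m).
\]
For the second equality, note that $w_i-w_{i-g}=\beta(i/m^2)/m+O(m^{-2})$, that $u_i=O(m)$, and that only $O(m^2)$ terms are non-zero.

We sum~\eqref{eq:split} over $|j|\le K$, divide by $2m^2$, and apply~\eqref{eq:jensen} and Lemma~\ref{lem:rigid}(d). As $U$ does not depend on $K$ or $T$, we may then let both tend to infinity. Monotone convergence yields
\begin{equation}\label{eq:energy}
\int_0^\infty\!\!\int_0^1F(U_t,U_s)\,\mathrm ds\,\mathrm dt-\int_0^1U(s,0)\,\mathrm ds\le\gamma+B_0\sigma,
\end{equation}
where $B_0=\sum_j\mu_j\phi(j)$ is finite by~\eqref{eq:tails}.

\emph{Step 3: the value at the origin.}
Define
\[
\omega(\sigma)=\limsup\frac1{m^2}\sum_{1\le i\le\sigma m^2}v_{i,m}^+,
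\]
where the limit is taken along the sequence fixed before Step~1. If $\rho_i(0,0)\neq0$, then $i\le\sigma m^2$ and $i=r+lm$, with $l\ge0$ and $(1-2\delta)m\le r\le(1-\delta)m$. Lemma~\ref{lem:rigid}(c) gives $u_r\le(-\frac12+2\delta+o(1))m$. Moreover, $u_i-u_r$ is at most the sum of $v_{k,m}^+$ over the indices $1\le k\le\sigma m^2$ with $k\equiv r\pmod m$. Each residue class has weight at most $(1+o(1))\|\alpha\|_\infty/m$, so
\begin{equation}\label{eq:pin}
\tfrac12+U(0,0)\le2\delta+\|\alpha\|_\infty\,\omega(\sigma).
\end{equation}

We claim that $\omega(\sigma)\to0$ as $\sigma\to0$. Take $K\ge1$ with $\mu_{-K}>2$. The slope of $\psi_{-K}$ at $+\infty$ is $\mu_{-K}-\pi_{-K}>\mu_{-K}/2$. Hence there is a constant $B_K$ such that $v^+\le2\psi_{-K}(v)/\mu_{-K}+B_K$ for all $v$. Since $v_{k,K}\ge-K$, we also have
\[
v_{i,m}^+\le v_{i,m-K}^++v_{i+m-K,K}+K .
\]
When summed over $1\le i\le\sigma m^2$, the middle term telescopes to $O(Km)$. Lemma~\ref{lem:rigid}(d) now gives
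\[
\omega(\sigma)\le\frac{4\gamma}{\mu_{-K}}+(B_K+K)\sigma .
\]
The claim follows by letting $\sigma\to0$ and then $K\to\infty$.

Adding~\eqref{eq:energy} and~\eqref{eq:pin}, we obtain
\begin{equation}\label{eq:final}
\cJ(U)\le\gamma+B_0\sigma+2\delta+\|\alpha\|_\infty\,\omega(\sigma).
\end{equation}
The left-hand side is at least $\kappa(\theta)$ by Lemma~\ref{lem:J}(b). We let $\sigma\to0$ with $\alpha$ fixed, and then $\delta\to0$.
\end{proof}

We can now prove~\eqref{eq:opt}. Let $\gamma_n=(n/m)^2(C(x^*)-\tilde C_n)\ge0$. By Propositions~\ref{prop:upper} and~\ref{prop:lower}, we have $\gamma_n\to\kappa(\theta)$ along every sequence with $\theta_n\to\theta$.

Every point of $[1,1/p]$ is a limit point of $(\theta_n)$, since the increments of $\log n$ tend to zero. Given $\theta^{(k)}\to\theta$, we can therefore choose $n_k\to\infty$ such that
\[
|\theta_{n_k}-\theta^{(k)}|+|\gamma_{n_k}-\kappa(\theta^{(k)})|<1/k .
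\]
It follows that $\kappa(\theta^{(k)})\to\kappa(\theta)$, so $\kappa$ is continuous. By compactness, $\gamma_n-\kappa(\theta_n)\to0$. Together with the formula for $\E[G]$ in Lemma~\ref{lem:G}, this is~\eqref{eq:opt}. The bounds on $\kappa$ are Lemma~\ref{lem:J}(c).

The proof also gives information on the optimal placements themselves.

\begin{corollary}[Boundary layer]\label{cor:layer}
Fix $p\in(0,1)$.
\begin{itemize}
\item[(a)] For optimal placements, $\max_i|x_i^*-\xeq_i|$ is exactly of order $\log n/n$.
\item[(b)] If the placements $x$ are in arithmetic progression apart from their first and last $k_n=o(\log^2n)$ sensors, then $C(x)\ge\tilde C_n+(\frac12-o(1))m^2/n^2$. In particular, they are not optimal for large $n$.
\end{itemize}
\end{corollary}

\begin{proof}
Every sequence of optimal placements has a subsequence satisfying~\eqref{eq:near}, so (a) follows from Lemma~\ref{lem:rigid}(b),(c).

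If (b) fails, then~\eqref{eq:near} holds along a subsequence with $\gamma<1/2$. Averaging with the reflection preserves the hypothesis, so we may follow the proof of Proposition~\ref{prop:lower}. By Lemma~\ref{lem:rigid}(a), the common value of $v_{i,1}$ for $k_n<i<n-k_n$ is $O(m^2/n)$. Hence, for every $T$, the displacement $u_i$ varies by $o(1)$ over $k_n<i\le Tm^2$. The first $k_n$ indices have total weight $o(1)$ in $U_n$. So $U$ is constant and $\cJ(U)=1/2$, which contradicts~\eqref{eq:final} when $\delta$ and then $\sigma$ are chosen small enough.
\end{proof}

\subsection{Failures at the endpoints and proof of~\eqref{eq:finite} and~\eqref{eq:gap}}\label{sect:eq}

Let $L$ and $L'$ be the lengths of the initial and final runs of failures. For $x=\xeq$ and $A\ne\emptyset$, formula~\eqref{eq:cost} gives $D=(2\max\{L,L'\}+1-G)^+$. Hence
\begin{equation}\label{eq:eqsum}
C(\xeq)-\tilde C_n=\frac1{2n}\sum_{g=1}^{2n-2}\Pr\big(G\le g,\ \max\{L,L'\}\ge\lceil g/2\rceil\big).
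\end{equation}

Harris's inequality~\cite{Harris} states that an increasing event and a decreasing event are non-positively correlated under a product measure. The event $\{G\le g\}$ is increasing in $A$, so the $g$th probability in~\eqref{eq:eqsum} is at most $2p^{\lceil g/2\rceil}\Pr(G\le g)$. By Lemma~\ref{lem:G} and the identity $qp^a=p^a-p^{a+1}$,
\[
\sum_{g=1}^{n-1}p^{\lceil g/2\rceil}\Pr(G\le g)\le2\sum_{a\ge1}p^ae^{-nqp^{2a}}
\le\frac2q\int_0^\infty e^{-nqz^2}\,\mathrm dz=\frac{\sqrt\pi}{q\sqrt{nq}}.
\]
For the remaining terms,
\[
\sum_{g\ge n}p^{\lceil g/2\rceil}\le\frac2q\,e^{-nq/2}\le\frac{2}{q\sqrt{e\,nq}}.
\]
Since $\sqrt\pi+2/\sqrt e<3$ and $C(x^*)\ge\tilde C_n$, this proves~\eqref{eq:finite}.

For~\eqref{eq:gap} we need a matching lower estimate. Let $1\le g<n$ and $a=\lceil g/2\rceil$. Conditioning on $L\ge a$ amounts to switching off the sensors $1,\dots,a$. This operation preserves the event $\{G\le g\}$, unless the two runs of failures cyclically adjacent to these sensors have total length at least $g-a$. The latter event has probability at most $(g-a+1)p^{g-a}$. Therefore
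\[
\Pr(G\le g,\ L\ge a)=p^a\Pr(G\le g)+O(gp^g),
\]
and the same holds for $L'$. We also have $\Pr(L\ge a,\,L'\ge a)\le p^g$, and Lemma~\ref{lem:G} gives $\Pr(G\le g)=e^{-\Lambda_g}+O(gp^g)$. So the $g$th probability in~\eqref{eq:eqsum} equals
\[
2p^{\lceil g/2\rceil}e^{-\Lambda_g}+O(gp^g).
\]

Over the indices with $\Lambda_g\le2\log n$, the errors add up to $O(\log^2n/n)$. For the other $O(\log n)$ positive indices, both the probability and its approximation are $O(n^{-2})$. The indices $g\ge n$, and the indices $g\le0$ in the series defining $\Psi$, contribute exponentially little. We conclude that
\[
C(\xeq)-\tilde C_n=\Psi(n)\,n^{-3/2}+O(\log^2n/n^2).
\]
Since $C(x^*)-\tilde C_n=O(\log^2n/n^2)$ by \S~\ref{sect:lower}, formula~\eqref{eq:gap} follows. This completes the proof of Theorem~\ref{th:main}.

\section{Coverage in higher dimensions}\label{sect:cube}

We now consider Problem~\ref{prob:main} in $[0,1]^d$, with the Euclidean distance and $C_0(x_\emptyset)=\sqrt d$. For $n=k^d$, let $\xeq$ consist of the centers of the $k^d$ subcubes of side $1/k$. Let $V_d$ be the volume of the unit ball, and put
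\[
r_n=\Big(\frac{\log n}{V_d\,n\log p^{-1}}\Big)^{1/d}.
\]

\begin{theorem}[Optimal cost -- Cube]\label{th:cube}
For fixed $d\ge1$ and $p\in(0,1)$,
\[
C(x^*)=(1+o(1))\,r_n,\qquad
C(\xeq)=(1+o(1))\Big(\frac{2^{d-1}}d\Big)^{1/d}r_n,
\]
where the second formula is taken along $n=k^d$. Hence $C(\xeq)/C(x^*)\to1$ if and only if $d\le2$.
\end{theorem}

The factor $2^{d-1}/d$ is due to the edges of the cube. Reznikov and Saff found the same factor for independent uniform points~\cite[Proposition~3.9]{RS}, and coverage conditions for the planar grid appear in~\cite{SSS,KLB}. We use the nets and disjoint balls that are standard in those works. The point added here is the optimization over all placements.

\begin{proof}
Let $\ell=\log n/\log p^{-1}$, so that $p^\ell=1/n$ and a ball of radius $r_n$ has volume $\ell/n$. Let $N_c(s)$ be the number of sensors within distance $cr_n$ of $s$. We rely on two observations.

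First, suppose that $\nu$ points of the cube have mutual distances greater than $2cr_n$ and satisfy $N_c\le b\ell$, where $\nu n^{-b}\to\infty$. The balls of radius $cr_n$ around them are disjoint, so with probability $1-o(1)$ one of these contains no active sensor. Hence $C(x)\ge(c-o(1))r_n$.

Second, let $k=\lfloor n^{1/d}\rfloor$ and let $\Sigma(c)$ be the sum of $p^{N_c(s)}$ over the $k^d$ centers $s$ of the subcubes. Then $\Pr(C_0(x_A)>cr_n+\sqrt d/k)\le\Sigma(c)$, and $1/k=o(r_n)$. So if $\Sigma(c)\to0$, and $\Sigma(c')=O(n^{-2})$ for some constant $c'$, then $C(x)\le(c+o(1))r_n$.

Take any placement, any $0<c<1$ and $b\in(c^d,1)$. The mean of $N_c$ over the cube is at most $c^d\ell$, so the set $\{N_c\le b\ell\}$ has volume at least $1-c^d/b$. A maximal subset of it with mutual distances greater than $2cr_n$ has at least a constant times $n/\ell$ points. The first observation gives $C(x^*)\ge(1-o(1))r_n$.

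Conversely, place $k^d$ sensors on the equispaced grid of $[-3r_n,1+3r_n]^d$, project them onto $[0,1]^d$, and put the other sensors anywhere. The mesh is $o(r_n)$, and the projection does not increase distances to points of the cube. Hence $N_c\ge(c^d-o(1))\ell$ throughout the cube for $c\le3$, and $\Sigma(c)\le n^{1-c^d+o(1)}$. The same holds for $c\le4$ if we start from $[-4r_n,1+4r_n]^d$, which we do. The second observation, with any $c>1$ and $c'=4$, gives $C(x^*)\le(1+o(1))r_n$.

We turn to $\xeq$. An edge of the cube contains $n^{1/d-o(1)}$ points with mutual distances greater than $2cr_n$, and they satisfy $N_c\le(2^{1-d}c^d+o(1))\ell$. The first observation thus applies when $c^d<2^{d-1}/d$.

On the other hand, at most $n^{1-h/d+o(1)}$ centers have exactly $h$ coordinates within $cr_n$ of $\{0,1\}$. For such a center, at least a fraction $2^{-h}$ of the ball lies in the cube. Consequently,
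\[
\Sigma(c)\le\sum_{h=0}^dn^{1-h/d-2^{-h}c^d+o(1)}.
\]
The maximum of $2^h(1-h/d)$ over $h=0,\dots,d$ is $2^{d-1}/d$. Hence the second observation applies when $c^d>2^{d-1}/d$.
\end{proof}

\section{Conclusion}\label{sect:concl}

We have determined what the endpoints of an interval cost to a network of unreliable sensors. Compared with a circle, equispaced sensors lose an amount of order $n^{-3/2}$, whereas optimally placed sensors lose only $(\kappa(\theta_n)+o(1))m^2/n^2$. The coefficient $\kappa$ can be approached by adjusting order $\log^2n$ sensors at each end, and no smaller order suffices. From dimension three on, the boundary makes the grid suboptimal already in the leading term.

Some questions remain. We do not know a closed form for $\kappa$, or the rate of the error term in~\eqref{eq:opt}. In dimension two and higher, our results concern the leading term only. The next term should depend on how evenly a point set can meet all balls of a given radius, which suggests a connection with geometric discrepancy.

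\appendix

\section{Proof of Lemma~\ref{lem:G}}

Let $H_i$ be the event that sensor $i$ is active and $i+1,\dots,i+g$ fail. It has probability $\eps=qp^g$, and $P_g$ is the probability that no $H_i$ occurs. At most $2g$ other events involve a sensor of $H_i$, and each of them is incompatible with $H_i$. The event $H_i$ is independent of the family of all the remaining ones.

For $S\subseteq[n]\setminus\{i\}$, let $N_S$ be the event that no $H_k$ with $k\in S$ occurs. Let $S'\subseteq S$ index the events that share no sensor with $H_i$. Then
\[
\Pr(H_i\cap N_S)=\Pr(H_i\cap N_{S'})=\eps\Pr(N_{S'})\ge\eps\Pr(N_S).
\]
By induction, $P_g\le(1-\eps)^n\le e^{-\Lambda_g}$.

The other bound is trivial if $8g\eps>1$, because then $64g\Lambda_g^2/n>1$. Otherwise we use the Lov\'asz local lemma~\cite[Lemma~5.1.1]{AS}. For $n$ events of probability $\eps$, each mutually independent of all but $2g$ others, it states that none occurs with probability at least $(1-\xi)^n$, provided that $0\le\xi<1$ and $\eps\le\xi(1-\xi)^{2g}$. We may take $\xi=\eps(1+8g\eps)\le2\eps\le1/4$, since $(1+8g\eps)(1-4g\eps)\ge1$. Thus
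\[
P_g\ge e^{-n(\xi+\xi^2)}\ge e^{-\Lambda_g}\big(1-12g\Lambda_g^2/n\big).
\]
Finally, we use $\E[G]=\sum_{g\ge0}\Pr(G>g)$ and $\sum_{g\ge1}g\Lambda_g^2e^{-\Lambda_g}=O(m)$. The terms $g=0$ and $g\ge n$ give exponentially small errors. The estimate $m+O(1)$ follows from $\Lambda_{m+j}=\theta_np^j$.

\section{Proof of Lemma~\ref{lem:cond}}

(a) A sensor lies in at most $g+1$ windows of gaps of length $g$, and $p^m=O(1/n)$. So the sum is at most $|W|\sum_{g>2m/3}(g+1)p^{g-1}=O(m^3n^{-2/3})$.

(b) Let $W$ be the union of the prescribed windows. Sample $A$, and overwrite the states in $W$ so that the prescribed gaps become present. The resulting set $A'$ has the conditional law. By (a), with probability $1-O(n^{-3/5})$ the set $A$ is non-empty and the windows of its long present gaps avoid $W$. Assume that this is so. Then all those gaps are also present in $A'$.

Conversely, let $f$ be a long gap that is present in $A'$ and is not prescribed. Its failed sensors lie outside $W$, so they also fail in $A$. Thus its window lies in the window of a long gap $f'$ present in $A$. Since $f'$ is present in $A'$ too, we have $f=f'$. The two sets of gaps therefore coincide.

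(c) For $r\ge2m/3$, the first formula follows from (b) and Lemma~\ref{lem:G}, whose error is $O(m/n)$ uniformly. The case $r\ge n$ is immediate. For $r<2m/3$, both sides are $O(n^{-3/5})$ by monotonicity. For the second formula, note that $n\Pr(e\text{ present})=\mu_j$. When $e$ is present,
\[
Y_e(v)=\int_{m+j}^{m+j+v}\mathbf 1_{\{G_e\le r\}}\,\mathrm dr,
\]
so it suffices to integrate the first formula.

\section{Proof of Lemma~\ref{lem:J}}

(a) The function $\phi$ is convex, and so is $\psi_j$. Also $\psi_j(0)=0$. Since $\mu_j=\theta p^{j-1}-\theta p^j$, the mean value theorem gives
\[
\mu_je^{-\theta p^{j-1}}<\pi_j<\mu_je^{-\theta p^j}.
\]
In other words, the left derivative of $\psi_j$ at $0$ is negative and the right derivative is positive. So $\psi_j(v)\ge c_j|v|$ with $c_j>0$. Using $j=0$ and $j=1$, we find $c\in(0,1]$ such that
\begin{equation}\label{eq:coercive}
F(a,b)\ge c\,(|a|+|b|).
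\end{equation}
By~\eqref{eq:tails}, the series for $F$ converges locally uniformly on $\{b>-1\}$, so $F$ is continuous there. For a profile, the integral of $\sum_j\pi_j(U_t+jU_s)$ over the half-cylinder is $-\int_0^1U(s,0)\,\mathrm ds$. This proves~\eqref{eq:J2}.

(b) We may assume $\cJ(U)<\infty$. Replacing $U$ by $(1-\eps)U$ does not increase the double integral, and it changes the other terms by $O(\eps)$. So we may also assume $U_s>-1$. The gradient of $U$ is Lipschitz, and it is integrable by~\eqref{eq:coercive}. Hence it tends to zero uniformly as $t\to\infty$.

Let $\zeta:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Then
\[
U^T(s,t)=\zeta(t-T)\big(U(s,t)-U(0,T)\big)
\]
is a profile. Its gradient equals that of $U$ for $t\le T$, vanishes for $t\ge T+1$, and tends to zero uniformly on the strip in between as $T\to\infty$. Expression~\eqref{eq:J2} is unchanged when a constant is added to $U$, and $F$ is continuous at the origin. Hence $\cJ(U^T)\to\cJ(U)$, which gives $\cJ(U)\ge\kappa(\theta)$.

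(c) For a profile $U$, let $h(s)=U(0,0)+1-s-U(s,0)$. This function is non-negative on $[0,1]$, because $h(1)=0$ and $U_s>-1$. By~\eqref{eq:J2} and~\eqref{eq:coercive},
\[
\cJ(U)\ge\int_0^1\big(h(s)+c\,|U(s,0)|\big)\,\mathrm ds\ge c\int_0^1|U(0,0)+1-s|\,\mathrm ds\ge\frac c4 .
\]
Thus $\kappa(\theta)>0$.

Now take a smooth function $\eta$ on $\mathbb R^2$, supported in the unit disk, with $\eta(0,0)<0$ and $|\nabla\eta|\le1/2$. For $0<r<1/2$, define a profile by $U(s,t)=r\,\eta(s/r,t/r)$ for $|s|\le1/2$. The integrand in~\eqref{eq:J} is bounded independently of $r$, and it is supported on a set of area $O(r^2)$. Hence
\[
\cJ(U)=\tfrac12+r\,\eta(0,0)+O(r^2),
\]
which is smaller than $1/2$ for small $r$.

\end{document}
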